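# How many samples does it take to learn a ferromagnet efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of the graph of a ferromagnetic Ising model with known coupling $\theta$ from i.i.d. samples. Bento and Montanari suggested that low-complexity algorithms break down at low temperature. We prove that there is an obstruction common to all polynomial-time algorithms, and we determine its size on graphs of bounded degree. At low temperature the optimal sample complexity of a graph $G$ is about $N=e^{2\theta\kappa(G)}$, where $\kappa(G)$ is the least $k$ such that $G$ is determined by its cuts of at most $k$ edges. We give a polynomial-time algorithm that needs about $N^{11/6}$ samples, and show that the exponent $11/6$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. The lower bound also holds at any fixed temperature for graphs of logarithmic degree.

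## 1 Introduction and main results

Let $G=(V=[p],E)$ be a simple graph and let $\theta>0$. The ferromagnetic Ising model on $G$ is
$$\mu_{G,\theta}(x)=\frac1{Z_{G,\theta}}\prod_{(i,j)\in E}e^{\theta x_ix_j},\qquad x\in\{+1,-1\}^p. \tag{1}$$
We study structure learning in the form posed by Bento and Montanari [1]: *$\theta$ is known, $n$ independent samples are observed, and $G$ must be recovered exactly.* Let $n_{\sf Alg}(G,\theta)$ be the least $n$ for which the algorithm $\sf Alg$ returns $G$ with probability at least $3/4$, and let $\chi_{\sf Alg}(G,\theta)$ be its number of operations at that sample size. Algorithms may be randomized, and polynomial time means polynomial in $n$ and $p$.

It was shown in [1] that several low-complexity algorithms fail on graphs of maximum degree $\Delta$ when $\theta\Delta$ is large. The general limits of such algorithms were left open. The failures turned out to be specific to those algorithms: Bresler [2] learned all bounded-degree models in polynomial time, and $e^{O(\theta\Delta)}\mathrm{poly}(1/\theta)\log p$ samples are now known to suffice [3, 4]. Exponential dependence on $\theta\Delta$ is necessary for the worst graph [5]. See [6] for the constant in the exponent and [7] for lower bounds in terms of connectivity.

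These results do not say whether, on a given graph, limited computation costs samples. The known computational lower bounds concern hidden variables [8], higher-order interactions [4, 9], data reduced to sufficient statistics [10, 11], or the generation of new samples [12]. To our knowledge none applies to learning the graph of (1), a model whose likelihood can be approximated in polynomial time [13].

We show that there is a cost, and we compute it: *at low temperature, a bounded-degree ferromagnet that can be learned from $N$ samples can be learned in polynomial time from about $N^{11/6}$ samples, and no smaller exponent is possible unless $\mathrm{NP}=\mathrm{RP}$.*

We need a benchmark that does not reward an algorithm for guessing one particular graph. Let $\mathrm{Hel}^2(\mu,\nu)=\frac12\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$ and
$$n_*(G,\theta)=\max_{G'\ne G}\frac1{\mathrm{Hel}^2(\mu_{G,\theta},\mu_{G',\theta})},$$
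where $G'$ ranges over all simple graphs on $[p]$. With fewer than $n_*/8$ samples no algorithm succeeds on both $G$ and the maximizing $G'$, because the two laws of the data are at total variation distance less than $1/2$.

Conversely, a fixed $G'$ has likelihood at least that of $G$ with probability at most $e^{-n/n_*}$. By a union bound, maximum likelihood over all graphs satisfies
$$n_{\sf ML}(G,\theta)\le p^2\,n_*(G,\theta). \tag{2}$$
Throughout, $p\ge8$ and the true graph $G$ is connected.

### 1.1 A warm-up: unbounded computation

For $S\subseteq V$ let $c(S)$ be the number of edges of $G$ leaving $S$, called the *value* of the cut $\{S,V\setminus S\}$. Primes denote the same quantities for a second graph $G'$. Up to a global sign, a sample from (1) is a cut, drawn with probability proportional to $e^{-2\theta c(S)}$. At low temperature the data therefore reveal the small cuts and nothing else.

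Say that $G$ and $G'$ *agree at level $j$* on $S$ if $c(S)=c'(S)$ or both numbers exceed $j$. Let $\kappa(G)$ be the least $j\geq 0$ such that no other graph agrees with $G$ at level $j$ on all sets. Single vertices and pairs determine a graph, so $\kappa(G)\le2\Delta$. It can be much smaller: every tree has $\kappa=1$.

**Proposition 1.1.** *If $\theta\ge\log p$ and $\kappa=\kappa(G)$, then*
$$\tfrac12\,p^{-\kappa}e^{2\theta\kappa}\le n_*(G,\theta)\le16\,e^{2\theta\kappa}.$$

### 1.2 A polynomial-time algorithm

The following algorithm takes $\theta$ and $\Delta$ as input, but not $\kappa(G)$. Its steps are specified in Section 2.1.

> **Cut Reconstruction** (samples, $\theta$, $\Delta$)
>
> 1. Take the largest $k\le2\Delta+2$ with $n\ge32p\,e^{2\theta t}$, where $r=\lfloor5k/6\rfloor$ and $t=k+r$.
> 2. Read the cuts of value at most $t$, and their values, from the empirical frequencies.
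> 3. Group into classes the vertices that no cut of value at most $r$ separates.
> 4. Find the edges between classes by linear algebra and exhaustive search.
> 5. Find the edges inside each class by dynamic programming.

We denote it by $\sf Cut$.

**Theorem 1.2.** *Let $G$ have maximum degree at most $\Delta$ and let $\theta\ge\log p$. Then*
$$n_{\sf Cut}(G,\theta)\le\exp\Big\{2\theta\Big(\frac{11}6\,\kappa(G)+6\Big)\Big\},\qquad \chi_{\sf Cut}(G,\theta)\le O(p\,n_{\sf Cut})+p^{O(\Delta^2)}.$$
*In particular, $n_{\sf Cut}(G,\theta)\le4p^{4\Delta}e^{12\theta}\,n_*(G,\theta)^{11/6}$.*

The exponent arises as $1+5/6$. Locating one end of an edge takes cuts of value $k$, and locating the class of the other end takes a further $5k/6$. Inside a class, cuts of value at most $k$ are within a factor smaller than $6/5$ of the minimum. Such cuts can overlap in chains but cannot branch, which makes dynamic programming possible. The role of $6/5$ in the structure of near-minimum cuts was discovered by Benczúr [15]; see also [16].

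### 1.3 Lower bounds for all polynomial-time algorithms

At the ratio $6/5$ branching becomes possible, and the problem becomes intractable.

**Theorem 1.3.** *Fix integers $k\ge200$ and $a\ge1$, and let $\theta=a\log p$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm satisfies*
$$n_{\sf Alg}(G,\theta)\le\exp\Big\{2\theta\Big(\frac{11}6\,k-154\Big)\Big\}$$
*for all large $p$ and all graphs $G$ with $\kappa(G)\le k$ and maximum degree at most $4k$.*

On this class, $(2\theta)^{-1}\log n$ is thus at most $k+2$ for maximum likelihood, and is $\frac{11}6k+O(1)$ for the best polynomial-time algorithm.

The gap does not require $\theta$ to grow. If degree and temperature are both unrestricted, it is larger.

**Theorem 1.4.** *Let $\varepsilon>0$ and assume $\mathrm{NP}\ne\mathrm{RP}$.*

*(i) For every rational $\theta>0$ there are constants $a,K$ such that no polynomial-time algorithm has $n_{\sf Alg}(G,\theta)\le p^{(11/6-\varepsilon)a}$ on all large graphs with maximum degree at most $K\log p$ and $n_{\sf ML}(G,\theta)\le p^a$.*

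*(ii) There is a constant $a$ such that no polynomial-time algorithm has $n_{\sf Alg}(G,\theta)\le p^{(2-\varepsilon)a}$ on all pairs $(G,\theta)$ with $p$ large and $n_{\sf ML}(G,\theta)\le p^a$.*

*Both statements remain true with $p^2n_*$ in place of $n_{\sf ML}$.*

We do not claim matching algorithms in the regimes of Theorem 1.4. Our lower bounds are worst-case, and they use both assumptions of [1]: that $\theta$ is known and that $G$ is simple. They do not concern the regime where $\theta$ and $\Delta$ are both fixed, in which $O(\log p)$ samples suffice in polynomial time [2].

Realizing a graph with prescribed values on an arbitrary list of cuts is known to be NP-hard [20]. In our problem the list cannot be chosen, since it consists of all small cuts of the unknown graph.

## 2 Proofs

Write $w=e^{-2\theta}$, and let $e(A,B)$ be the number of edges between disjoint sets $A$ and $B$. We use the standard relations
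$$c(A\cap B)+c(A\cup B)+2e(A\setminus B,B\setminus A)=c(A)+c(B), \tag{3}$$
$$c(A\setminus B)+c(B\setminus A)\le c(A)+c(B). \tag{4}$$
A set *splits* $X$ if it contains some but not all vertices of $X$.

A cut of a connected multigraph is determined by the edges of a spanning tree that it contains. Hence on $p$ vertices there are at most $p^j$ cuts of value at most $j$, and they can be listed in time $p^{O(j)}$.

Sections 2.1 and 2.2 state the auxiliary lemmas and deduce the theorems. The lemmas and Proposition 1.1 are proved in Section 2.3.

### 2.1 Proof of Theorem 1.2

Let $\kappa(G)+2\le k\le2\Delta+2$, and put
$$r=\lfloor5k/6\rfloor,\qquad \lambda=r+1,\qquad t=k+r.$$
Thus $6\lambda>5k$. The first lemma removes the randomness from the problem.

**Lemma 2.1.** *Let $\theta\ge\log p$ and $n\ge32p\,w^{-t}$. With probability at least $3/4$, every cut of value $j\le t$ has empirical frequency in $[w^j/4,\,2w^j]$, and every other cut has frequency less than $w^t/4$.*

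These intervals are disjoint because $w\le1/64$. From now on we assume that the cuts of value at most $t$ are known, together with their values.

**Edges between classes.** Let $\mathcal P_a$ be the partition of $V$ in which two vertices share a block if no cut of value at most $a$ separates them.

**Lemma 2.2.** *The blocks of $\mathcal P_{k-1}$, and hence those of $\mathcal P_k$, are single vertices. For $0\le a\le t$ and disjoint $P\in\mathcal P_a$, $Q\in\mathcal P_{t-a}$, the number $e(P,Q)$ can be computed in time $p^{O(t)}$.*

If $r\ge k-1$, the case $a=k$ gives every edge. We therefore assume $r\le k-2$. The blocks of $\mathcal P_r$ are the *classes*. A set that splits a class has value at least $\lambda$.

**Lemma 2.3.** *Let $G'$ be a simple graph on $V$ such that*

*(a) $e'(P,Q)=e(P,Q)$ whenever $r\le a\le k$ and $P\in\mathcal P_a$, $Q\in\mathcal P_{t-a}$ lie in different classes;*

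*(b) $G'$ agrees with $G$ at level $k-2$ on every set that splits at most one class.*

*Then $G'=G$.*

Let $X\ne Y$ be classes. Replace the edges between them by any simple bipartite graph with the correct numbers $e(P,Q)$ in (a). The cases $a=k$ and $a=r$ show that every vertex keeps its number of neighbors in the other class. Hence the replacement changes no cut that splits at most one class, and by Lemma 2.3 it changes nothing at all.

There are at most $r$ edges between $X$ and $Y$, so exhaustive search finds them in time $p^{O(t)}$. This is Step 4.

**Edges inside a class.** Fix a class $X$ with at least two vertices and let $H=G[X]$. Contract every other class to a vertex, and call the resulting multigraph $\Gamma$. We know its cuts of value at most $t$ and all its edges outside $H$. For the rest of this subsection, sets and cut values refer to $\Gamma$, and primes refer to $\Gamma$ with $H$ replaced by a simple graph $H'$ on $X$.

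Such a replacement preserves condition (a) and every cut that does not split $X$. Lemma 2.3 therefore gives
$$H'\ne H\quad\Longrightarrow\quad\text{some }S\text{ has }c(S)\ne c'(S)\text{ and }\min\{c(S),c'(S)\}\le k-2. \tag{5}$$

The next lemma excludes the two configurations that govern near-minimum cuts in [15, 16]. We include its proof because here only $X$, and not all of $\Gamma$, is highly connected. Given sets $A_1,A_2,A_3$, let $A_i^\circ$ be $A_i$ minus the other two.

**Lemma 2.4.** *Let $A_1,A_2,A_3,S$ have value at most $k$.*

*(i) If $A_1\cap A_2\cap A_3$ meets $X$, then some $A_i^\circ$ does not meet $X$.*

*(ii) It is impossible that every $A_i^\circ$ meets both $X\cap S$ and $X\setminus S$.*

Fix $o\in X$. Call a set *light* if it avoids $o$ and has value at most $k$. Applying (i) to complements shows that
$$\text{among three light sets, one contains every vertex of }X\text{ common to the other two.} \tag{6}$$
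This is the weak hierarchy property of [17].

Let $\mathcal U$ be the family of nonempty sets $X\cap A\cap B$ with $A,B$ light, possibly equal. It has at most $p^{2k}$ members, and by (6) it is closed under nonempty intersections. For each $W\in\mathcal U$ fix such $A,B$ and put $\widehat W=A\cap B$. Since $A\cup B$ splits $X$, (3) gives
$$c(\widehat W)\le2k-\lambda. \tag{7}$$

Now let $U\in\mathcal U$ or $U=X\setminus\{o\}$. We use the following terms.

- A *piece* of $U$ is a member of $\mathcal U$ properly contained in $U$.
- A light set is *partial* if it does not contain $U$.
- A pair of vertices of $U$ is *covered* if it lies in a piece.

If $A$ is partial, then $A\cap U$ is empty or a piece, and every piece lies in a partial set. So a pair in $U$ is covered exactly when it lies in a partial set.

Let $D_U$ be the graph of covered pairs on $U$. It is known to the algorithm. Choose a root in each of its components. A *layer* is the set of vertices at a given distance from one of these roots.

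**Lemma 2.5.** *(i) Among the edges of $H$ with an endpoint in $U$, at most $M=6k+3\Delta^2$ are not covered pairs.*

*(ii) Every layer lies in a union of at most four pieces, or is a single vertex that belongs to no piece.*

For $W\in\mathcal U$, the edges of $H'$ that touch $W$ determine $c'(S)$ for all $S\subseteq\widehat W$. We say that they *pass the test at $W$* if $c'$ and $c$ agree at level $t$ on all these sets.

The test takes time $p^{O(t)}$. Contract the complement of $\widehat W$ in the candidate graph. If the result is disconnected, the test fails, because $\Gamma$ is connected. Otherwise list its cuts of value at most $t$ and compare.

**Lemma 2.6.** *If $H'$ differs from $H$ only on covered pairs of $U$, and passes the test at every piece of $U$, then $H'=H$.*

*Proof of Theorem 1.2.* Process the sets $U$ in order of increasing cardinality. For each one we build a list of $p^{O(M)}$ edge sets that contains the true set of edges of $H$ touching $U$.

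Enumerate the sets $F$ of at most $M$ pairs in $X$ that touch $U$ and are not covered. For each $F$ we assign to every layer $\Lambda$ a *state*, which is a proposal for the edges touching $\Lambda$. To form a state, choose one member of the list of each of the at most four pieces covering $\Lambda$, and keep the pairs in their union that touch $\Lambda$. For a vertex in no piece, the only state consists of its pairs in $F$. There are $p^{O(M)}$ states for each layer. We require that:

1. the pairs in the state of $\Lambda$ that are not covered are exactly the pairs of $F$ touching $\Lambda$;
2. the states of consecutive layers agree on the pairs joining those layers;
3. the test is passed at every piece.

A piece is a clique of $D_U$, so it lies within two consecutive layers. Each requirement therefore involves one layer or two consecutive ones. Dynamic programming along the layers of each component finds a valid assignment, if there is one, in time $p^{O(M)}$. We add the union of its states to the list of $U$. Covered pairs only join equal or consecutive layers, so by requirements 1 and 2 this union restricts to the chosen state on every layer.

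By Lemma 2.5(i), the true $F$ is enumerated. By induction the true states are available, so a valid assignment exists for this $F$. Any valid assignment, together with the edges of $H$ that do not touch $U$, defines a graph $H'$ as in Lemma 2.6. Hence the assignment found is the true one, which completes the induction.

Every edge of $H$ touches $X\setminus\{o\}$, so the last list contains $H$. By (5), $H$ is its only member that reproduces the cuts of $\Gamma$ of value at most $k$. This is Step 5. Since $M=O(\Delta^2)$, the total time is $p^{O(\Delta^2)}$, plus $O(np)$ to tabulate the samples.

Finally, $k=\kappa(G)+2$ gives $t\le\frac{11}6\kappa(G)+\frac{11}3$. Since $33p\le e^{14\theta/3}$, the stated number of samples makes Step 1 select this $k$ or a larger one. The bound in terms of $n_*$ follows from Proposition 1.1 and $\kappa\le2\Delta$. ∎

### 2.2 Proof of Theorems 1.3 and 1.4

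We start from an auxiliary NP-hard problem. A *gadget* has two or three *leaves*, with distinct *potentials* $\pi\in\{5,6,7\}$. Each leaf has an integer *demand*. A *port* is an ordered pair $(u_0,u_1)$ of leaves of the gadget, and its *charge* is $\pi(u_1)-\pi(u_0)$. We use the following gadgets, naming leaves by their potentials.

| Gadget | Ports | Demands |
|---|---|---|
| positive fork | $(5,6),(6,7),(7,5)$ | all $1$ |
| negative fork | $(6,5),(7,6),(5,7)$ | all $1$ |
| positive clause | three copies of $(5,6)$ | $2$ at leaf $5$, $1$ at leaf $6$ |
| negative clause | three copies of $(6,5)$ | $2$ at leaf $6$, $1$ at leaf $5$ |
| wire, $d\in\{1,2\}$ | $(5,5+d),(5+d,5)$ | all $1$ |

A *network* is a set of gadgets whose ports are matched in pairs, called *links*. A link joins ports of opposite charge on different gadgets. If the link $\ell$ joins $(u_0,u_1)$ to $(v_0,v_1)$, we can therefore define
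$$\tau_\ell=\pi(u_0)+\pi(v_0)=\pi(u_1)+\pi(v_1).$$
Giving this link the value $y_\ell\in\{0,1\}$ *selects* the leaves $u_{y_\ell}$ and $v_{y_\ell}$. A *solution* is an assignment $y$ that selects every leaf as many times as its demand. Thus a fork or wire forces its links to be equal, and a clause forces exactly one of its links to be $1$.

**Lemma 2.7.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves, with probability at least $1/2$, every connected network without wires that has exactly one solution.*

We hide the solution in a graph $B$, superimposed on a heavier known graph that controls which cuts are observed. A *skeleton* is a connected graph with positive integer weights on $m$ vertices, called *hubs*. Let $h(S)$ be the weight of its edges leaving $S$.

An *$(h_1,h_2,\beta)$-encoding* constructs from a network, in polynomial time, a skeleton and a family $\mathcal L$ of sets of hubs. It also associates to each solution $y$ a simple graph $B(y)$ on the hubs, from which $y$ can be read. We require:

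- **(E1)** The values $c_{B(y)}(S)$ for $h(S)<h_2$ can be computed in polynomial time without knowing $y$.
- **(E2)** Every $S\in\mathcal L$ has $h(S)\le h_1$ and $c_{B(y)}(S)\le\beta$. The indicators of these sets, together with the constant function, span all functions on the hubs.
- **(E3)** Every simple graph on the hubs with the same cut values as $B(y)$ on $\mathcal L$ equals $B(y')$ for a solution $y'$.

**Lemma 2.8.** *Connected networks without wires admit*

*(i) a $(12,22,64)$-encoding in which the skeleton has weighted degree at most $46$ and $B(y)$ has degree at most $15$;*

*(ii) a $(1,2,m^2)$-encoding in which the skeleton is a tree with unit weights.*

Fix an integer $L\ge1$. Form $G_y$ by adding to $B(y)$, for each skeleton edge of weight $\omega$, a total of $\omega L$ paths of length two between its endpoints. We call their middle vertices *relays*. Put $\rho=(\cosh2\theta)^L$. Summing over the relays shows that the cut induced on the hubs has probability proportional to
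$$\rho^{-h(S)}\,w^{c_{B(y)}(S)}. \tag{8}$$

**Lemma 2.9.** *Suppose that $y$ is the only solution, $\beta\ge2$ and $\rho\ge2m$. Then a sample has $h(S)\ge h_2$ with probability at most $2(m/\rho)^{h_2}$, and*
$$n_*(G_y,\theta)\le16\,(1-e^{-\theta})^{-2}\,e^{(2\beta+4)\theta}\rho^{h_1}.$$

*Proof of Theorems 1.3 and 1.4.* Take a network with a unique solution $y$. We can list the at most $m^{h_2}$ hub cuts with $h(S)<h_2$, and by (E1) we can compute their weights (8). Given the hubs, the relays are independent with known laws. So, without knowing $y$, we can sample from $\mu_{G_y,\theta}$ conditioned on $h(S)<h_2$, with negligible numerical error.

By Lemma 2.9, $n$ such samples are within total variation distance $1/50$ of true samples whenever
$$n\le\tfrac1{100}(\rho/m)^{h_2}. \tag{9}$$
In each case below, $L$ and $\rho$ are polynomial in $m$. Suppose that $n_{\sf Alg}(G_y,\theta)$ satisfies (9) for a polynomial-time algorithm. Run it on simulated data for every $n$ in this range, and check whether an output encodes a solution. This finds $y$ with probability greater than $1/2$, contradicting Lemma 2.7. Small networks can be solved directly, so we may assume that $m$ is large. It remains to choose the parameters.

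For Theorem 1.3, use encoding (i) with $L=\lfloor(k-66)/12\rfloor$. The degree of $G_y$ is at most $46L+15\le4k$. Letting $\theta\to\infty$ in Lemma 2.9 and Proposition 1.1 gives $\kappa(G_y)\le12L+66\le k$. At $\theta=a\log p$ we have $m\le e^\theta$ and $\rho\ge(e^{2\theta}/2)^L\ge2m$. For large $p$ the right side of (9) is therefore at least $e^{2\theta(22L-12)}$. Finally, $12L\ge k-77$ gives $22L-12\ge\frac{11}6k-154$.

For Theorem 1.4, let $b$ be a large integer and choose $L$ so that $\rho=m^{b+o(1)}$.

In part (i), use encoding (i). Then $L=O(\log m)$ and $p=m^{1+o(1)}$. Lemma 2.9 gives $p^2n_*\le p^{12b+3}$, while (9) holds up to $p^{22b-23}$. Take $a=12b+3$ and use (2).

In part (ii), use encoding (ii) with $\theta=m^{-2}$. Then $L=m^{4+o(1)}$ and $p=m^{5+o(1)}$. Now $p^2n_*\le m^{b+14+o(1)}$, while (9) holds up to $m^{2b-3}$. Take $a=(b+15)/5$. ∎

### 2.3 Proofs of auxiliary lemmas

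We first record a bound on the Hellinger distance. Let $x,x'$ be two outcomes, and suppose that $R=\mu(x')/\mu(x)$ and $R'=\mu'(x')/\mu'(x)$ differ by a factor of at least $e^{2\theta}$. Consider the distance from the vector $\sqrt{\mu(x)}\,(1,\sqrt R)$ to the line spanned by $(1,\sqrt{R'})$. It shows that the two outcomes contribute to $\mathrm{Hel}^2(\mu,\mu')$ at least
$$\frac{\mu(x)(\sqrt R-\sqrt{R'})^2}{2(1+R')}\ \ge\ \frac14(1-e^{-\theta})^2\,\mu(x)\min\{1,\max(R,R')\}. \tag{10}$$
We may apply this to any function of the sample, since passing to a function can only decrease $\mathrm{Hel}^2$.

*Proof of Proposition 1.1.* Counting cuts, the sum of $w^{c(S)}$ over all cuts is at most $\sum_{j\ge0}(pw)^j\le2$. So the trivial cut has probability at least $1/2$, and the event $c(S)\ge j$ has probability at most $2(pw)^j$.

Every $G'\ne G$ has a set $S$ with $c(S)\ne c'(S)$ and $\min\{c(S),c'(S)\}\le\kappa$. Applying (10) to the trivial cut and $S$ gives $\mathrm{Hel}^2\ge w^\kappa/16$.

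The lower bound on $n_*$ is trivial if $\kappa=0$. Otherwise some $G'\ne G$ agrees with $G$ at level $\kappa-1$, and in particular is connected. The two measures coincide when conditioned on the event $\{c<\kappa\}=\{c'<\kappa\}$. Their total variation distance, which bounds $\mathrm{Hel}^2$, is thus at most $2(pw)^\kappa$. ∎

*Proof of Lemma 2.1.* A cut of value $j$ has probability in $[w^j/2,w^j]$, and $w\le1/64$. By the Chernoff bounds, each cut violates the claim with probability at most $2e^{-nw^t/16}\le2e^{-2p}$. There are fewer than $2^p$ cuts. ∎

*Proof of Lemma 2.2.* Adding or deleting the edge $uv$ changes by one exactly the cuts that separate $u$ from $v$. By the definition of $\kappa$, one of them has value at most $\kappa+1\le k-1$ in $G$.

By the Gomory–Hu theorem [14], there is a tree on $V$ with the following property. Weight each tree edge by the value in $G$ of the cut it defines. Then the minimum value of a cut separating two vertices is the minimum weight on the tree path between them.

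The blocks of $\mathcal P_a$ are the components left after deleting the tree edges of weight at most $a$. Hence the complement of a block is a disjoint union of sets of value at most $a$. Its indicator is therefore a linear combination of indicators of such sets, with $V$ included, and a combination can be found by linear algebra.

Let $\mathcal E(f,g)=\sum_{(i,j)\in E}(f_i-f_j)(g_i-g_j)$. Checking one edge at a time gives
$$2\mathcal E(1_A,1_B)=c(A\cap B)+c(A\cup B)-c(A\setminus B)-c(B\setminus A).$$
If $c(A)\le a$ and $c(B)\le t-a$, all four terms are at most $t$ and so are known. By bilinearity we obtain $\mathcal E(1_P,1_Q)=-e(P,Q)$. ∎

*Proof of Lemma 2.3.* Any two classes are separated by a set $T$ with $c(T)\le r$. Such a set splits no class, so $c'(T)=c(T)$ by (b).

We first claim that every set that splits a class has $c'\ge\lambda$. Otherwise, take a counterexample $S$ that splits as few classes as possible. By (b) and $r\le k-2$, it splits at least two. Let $T$ separate them. Each of $S\cap T$ and $S\cup T$ splits at least one class, but fewer than $S$ does. By (3) their values in $G'$ sum to at most $2r$, so one of them is again a counterexample. This proves the claim.

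Suppose now that $G'\ne G$. Among the sets with $c(S)\ne c'(S)$, choose one minimizing $s=\min\{c(S),c'(S)\}$. Then $s\le\kappa\le k-2$, so by (b) the set $S$ splits two classes. Let $T$ separate them.

Each of $S\cap T$, $S\cup T$, $S\setminus T$ and $T\setminus S$ splits a class, and so has value at least $\lambda$ in both graphs. Apply (3) and (4) in the graph where $S$ has value $s$. There each of the four sets has value at most $s+r-\lambda<s$. By minimality, $c=c'$ on all four.

Put $a=c(S\setminus T)$. Then $r\le a\le k$, and (4) gives $c(T\setminus S)\le t-a$. Thus $S\setminus T$ is a union of blocks of $\mathcal P_a$, and $T\setminus S$ is a union of blocks of $\mathcal P_{t-a}$. These blocks are on opposite sides of $T$, hence in different classes. By (a),
$$e'(S\setminus T,T\setminus S)=e(S\setminus T,T\setminus S).$$
Now (3) gives $c'(S)=c(S)$, a contradiction. ∎

*Proof of Lemma 2.4.* We have
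$$c(A_1^\circ)+c(A_2^\circ)+c(A_3^\circ)+c(A_1\cap A_2\cap A_3)\le c(A_1)+c(A_2)+c(A_3)\le3k.$$
Indeed, the four sets on the left are disjoint. An edge leaving one of them is cut by at least one $A_i$, and an edge joining two of them is cut by two.

If (i) fails, all four sets split $X$. Then $4\lambda\le3k$, which contradicts $6\lambda>5k$.

If (ii) fails, the six sets $A_i^\circ\cap S$ and $A_i^\circ\setminus S$ all split $X$. Then
$$6\lambda\le\sum_i\big[c(A_i^\circ)+2e(A_i^\circ\cap S,A_i^\circ\setminus S)\big]\le3k+2c(S)\le5k,$$
again a contradiction. ∎

*Proof of Lemma 2.5.* Let $v\in U$. By Lemma 2.4(i), the union of all partial sets containing $v$ coincides on $X$ with the union of at most two of them. Call these the *sets of $v$*.

(i) At most $2k+\Delta$ edges of $H$ leave $U$, by (7) or because they end at $o$. Suppose that some edge $uv$ inside $U$ is not covered. At most $2\Delta^2$ edges have an endpoint equal or adjacent to $u$ or $v$. Let $u'v'$ be any other edge inside $U$ that is not covered.

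Replacing $uv,u'v'$ by $uu',vv'$ gives a simple graph. It changes each cut value by at most two, and only for sets that contain exactly two of the four vertices. By (5), and after taking a complement if necessary, some light set $A$ contains exactly two of them. This set is partial. As neither edge is covered, $A$ contains one endpoint of each.

So $u'v'$ has an endpoint in one of the sets of $u$ or $v$. Since it is not covered, it leaves that set. There are at most $4k$ such edges, and (i) follows.

(ii) The graph $D_U$ has no induced *claw*, meaning a vertex with three pairwise nonadjacent neighbors. The partial sets covering the three edges of a claw would contradict Lemma 2.4(i).

It also has no induced *net*, meaning a triangle $b_1b_2b_3$ with pendant edges $a_ib_i$. Indeed, by (6), one of the three partial sets covering the edges of the triangle contains the whole triangle. Call it $S$. It contains no $a_i$. A partial set $A_i$ covering $a_ib_i$ contains none of the other four vertices. This contradicts Lemma 2.4(ii).

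It follows that no layer contains three pairwise nonadjacent vertices. This is a known property of graphs without claws and nets [18], and we recall the argument.

Let $a_1,a_2,a_3$ be such vertices at the least possible distance $j$ from the root. Since there is no claw, $j\ge2$. Choose a neighbor $b_i$ of $a_i$ at distance $j-1$. It is adjacent to no other $a_{i'}$, since together with a neighbor at distance $j-2$ this would form a claw. By minimality of $j$, we may assume that $b_1$ and $b_2$ are adjacent. Let $z$ be a neighbor of $b_1$ at distance $j-2$. It is adjacent to $b_2$, since otherwise $a_1,b_2,z$ form a claw at $b_1$.

If $j\ge3$, the triangle $zb_1b_2$ forms a net with $a_1$, $a_2$ and a neighbor of $z$ at distance $j-3$. If $j=2$, then $z$ is the root and is adjacent to $b_3$. There are three cases.

- If $b_3$ is adjacent to neither $b_1$ nor $b_2$, the triangle $zb_1b_2$ forms a net with $b_3,a_1,a_2$.
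- If it is adjacent to both, the $a_i$ and $b_i$ form a net.
- If it is adjacent to only one, say $b_1$, then $a_1,b_2,b_3$ form a claw at $b_1$.

Each case is impossible. So a maximal independent subset of a layer has at most two vertices, and the sets of these vertices, intersected with $U$, cover the layer. The only exception is a vertex in no partial set, which is isolated in $D_U$. ∎

*Proof of Lemma 2.6.* Suppose that $H'\ne H$, and put $f=c'-c$. The number $f(S)$ depends only on $S\cap X$. Among the sets avoiding $o$ with $f(S)\ne0$, choose one minimizing $s=\min\{c(S),c'(S)\}$. By (5), $s\le k$. Let $\tilde c\in\{c,c'\}$ satisfy $\tilde c(S)=s$.

Every set $R$ that avoids $o$ and meets $X$ has
$$\tilde c(R)\ge\min\{s,\lambda\}.$$
This follows from minimality if $f(R)\ne0$, and from $c(R)\ge\lambda$ otherwise.

Let $W$ be a piece. Since $2k-\lambda\le t$, the test and (7) give $f(\widehat W)=0$. By (3), with $R=S\cup\widehat W$,
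$$\tilde c(S\cap\widehat W)\le s+(2k-\lambda)-\min\{s,\lambda\}\le3k-2\lambda\le t.$$
So the test gives $f(S\cap\widehat W)=0$. As $f(S)\ne0$, the set $S\setminus\widehat W$ must meet $X$. The same estimate, using (4) with $R=S\setminus\widehat W$, gives $f(\widehat W\setminus S)=0$.

The difference between the numbers of edges of $H'$ and of $H$ joining $W\cap S$ to $W\setminus S$ equals
$$\tfrac12\big[f(S\cap\widehat W)+f(\widehat W\setminus S)-f(\widehat W)\big]=0.$$
Thus $S$ cuts equally many edges of $H$ and $H'$ inside every piece. Pieces are closed under nonempty intersections. By inclusion–exclusion, $S$ cuts equally many covered edges of $H$ and $H'$. The two graphs agree on all other pairs, so $f(S)=0$, a contradiction. ∎

*Proof of Lemma 2.7.* By [21], if a randomized polynomial-time algorithm finds the satisfying input of every Boolean circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. We turn a circuit of AND and NOT gates into a network with the same number of solutions.

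First express the circuit by equations stating that three $\{0,1\}$-variables, possibly repeated, sum to one. The equation $z+z+z'=1$ forces $z=0$. For each circuit variable $a$, add $a+\bar a+z=1$. This provides negations and makes the system connected. For a gate $g=a\wedge b$, add
$$g+d+\bar a=1,\qquad g+d'+\bar b=1,\qquad d+d'+d''=1,$$
with new variables $d,d',d''$. Given $a$ and $b$, these equations have exactly one solution, and in it $g=a\wedge b$. For the output $g$, add $g+z+z=1$.

Give each equation a positive and a negative clause. Give each occurrence of a variable a positive and a negative fork, linked through their ports of charge $\mp2$. Link the positive fork to the negative clause of that equation, and the negative fork to the positive clause. Link the last port of the positive fork to the negative fork of the next occurrence of the same variable, in cyclic order.

The resulting network is connected. All links belonging to one variable are forced to be equal, so its solutions correspond to those of the equations. ∎

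*Proof of Lemma 2.8.* Both constructions make a linear function of the known data extremal, which fixes all edges except those in a tie. A similar device is used in discrete tomography [19].

(i) *The skeleton.* View the network as a connected loopless cubic multigraph. Subdivide each edge once, and join the subdivision vertices by a perfect matching to a new cycle. Call the resulting cubic graph $Q$.

The graph $Q$ is $3$-edge-connected. A cut that splits the cycle contains two cycle edges, and one more edge because the network is connected. For any other nontrivial cut, consider the side not containing the cycle. Either it contains an original vertex, which has three edge-disjoint paths to the cycle, or it consists of subdivision vertices, which are pairwise nonadjacent.

Replace each vertex of $Q$ by a triangle, with one edge of $Q$ attached at each corner. Call the corners *centers*. Give the triangle edges weight $3$ and the edges of $Q$ weight $4$. A single center then has cut weight $10$. A triangle has cut weight $12$, and so does the pair of ends of an edge of $Q$.

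Every nontrivial cut of the centers has weight at least $10$. If it splits two triangles, its weight is at least $12$. If it splits none, it contains three edges of $Q$. If it splits exactly one, it also contains an edge of $Q$, since a $3$-edge-connected cubic graph has no cut vertex.

Place each gadget at one corner of its triangle. Route each link along the corresponding edges of $Q$, passing through triangles along a single triangle edge where needed. These paths are internally disjoint, and each has at least two interior centers. Place a wire at every interior center, chosen and oriented so that linked ports have opposite charges. We obtain an equivalent network in which every link runs along one skeleton edge and has a wire at one end or both.

Join each leaf to its center by a skeleton edge of weight $12$. A center together with its leaves, if any, is a *cluster*. The hubs are the centers and leaves. The weighted degree is at most $10+3\cdot12=46$.

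*The hidden graph.* Give the centers potential $0$. Let $B(y)$ contain:

- all pairs inside each cluster;
- for each link $\ell$, all pairs $uv$ between its two clusters with $\pi(u)+\pi(v)>\tau_\ell$;
- for each link $\ell$, the pair of leaves selected by $y_\ell$.

The only pairs between the two clusters with $\pi(u)+\pi(v)=\tau_\ell$ are $u_0v_0$ and $u_1v_1$. Indeed, $\tau_\ell\ge10$ excludes the centers, one cluster has only two leaves, and potentials within a cluster are distinct. Each cluster has at most four hubs and three neighboring clusters, so $B(y)$ has degree at most $15$.

*Verification.* Suppose $h(S)<22$. If $S$ cuts no leaf edge, it is a union of clusters. Otherwise it cuts exactly one, and the remaining weight is less than $10$, so the cut isolates a single leaf. The degree of each leaf in $B(y)$ is determined by its demand, and the number of edges between any two clusters does not depend on $y$. This proves (E1).

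Let $\mathcal L$ consist of the single leaves, the single clusters, the unions of the two clusters on an edge of $Q$, and the unions of the three clusters of a triangle. These sets have $h\le12$ and $c_{B(y)}\le4\cdot16$. Leaves and clusters already span all functions on the hubs. This proves (E2).

Let $B'$ have the same cut values on $\mathcal L$ as $B=B(y)$. These values determine the number of edges between the two clusters of each edge of $Q$, the total number among the three clusters of each triangle, and the total number between all clusters. In $B$ the first two kinds account for the whole total, so they do in $B'$. Within a triangle, the three pair counts are then determined by the cut values of its three clusters. Hence $B'$ and $B$ have equally many edges between every two clusters.

They also have the same leaf degrees, and therefore the same value of
$$\sum_{uv\text{ an edge}}(\pi(u)+\pi(v))=\sum_{u\text{ a leaf}}\pi(u)\deg(u).$$
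The graph $B$ maximizes this sum among simple graphs with the given counts between clusters, so $B'$ is a maximizer too. It must contain every pair inside a cluster. For each link it must contain every pair above $\tau_\ell$ and exactly one of the two tied pairs. Thus $B'$ is built from an assignment $y'$, and the leaf degrees show that $y'$ meets all demands. This proves (E3).

(ii) Number the gadgets $1,2,\dots$, and add $100^i$ to the potentials in gadget $i$. Update each $\tau_\ell$ accordingly. All potentials are now distinct and positive, and none equals any $\tau_\ell/2$.

The skeleton is the following rooted tree, whose edges have weight one and also carry real *labels*.

- Each gadget leaf $u$ is a child of the root, with label $-\pi(u)$.
- Each link $\ell$ is a child of the root, with label $\tau_\ell/2$.
- The link has four children $\tilde u_0,\tilde u_1,\tilde v_0,\tilde v_1$, which are copies of the leaves in its ports. The edge to $\tilde u$ has label $\pi(u)-\tau_\ell/2$.

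The *score* of a pair of hubs is the sum of the labels on the path between them. The only pairs of score zero are a copy with its original, and the pairs $\tilde u_0\tilde v_0$ and $\tilde u_1\tilde v_1$ within a link.

Let $B(y)$ contain all pairs of positive score. In addition, for each link, join the copies of the two selected leaves to their originals, and join the other two copies to each other.

Let $\mathcal L$ consist of the subtrees below the tree edges. These are the only nontrivial cuts with $h<2$, and (E2) holds. The number of edges of score zero leaving such a subtree is one for a copy, two for a link, and the demand for an original leaf. This proves (E1).

The total score of a graph is the sum, over tree edges, of the label times the corresponding cut value. So a graph with the same cut values on $\mathcal L$ as $B(y)$ has maximum total score. It contains all pairs of positive score and none of negative score. The counts just given then force its edges of score zero to encode a solution. This proves (E3). ∎

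*Proof of Lemma 2.9.* There are at most $m^j$ hub cuts with $h(S)=j$. By (8) and $\rho\ge2m$, the trivial hub cut has probability at least $1/2$, and $h(S)\ge h_2$ has probability at most $2(m/\rho)^{h_2}$. Each cut in $\mathcal L$ has probability at least $q=\frac12\rho^{-h_1}w^\beta$.

Let $G'\ne G_y$. Suppose first that some relay $i$ has different neighborhoods in the two graphs. The difference of the two sums of neighboring spins is a nonzero linear form $\varphi(x)$ with integer coefficients, not involving $x_i$.

We claim that $\mu_{G_y,\theta}(\varphi\ne0)\ge q$. If $\varphi$ involves another relay, condition on all remaining spins. At least one value of that relay makes $\varphi$ nonzero, and each value has probability at least $\frac12e^{-4\theta}\ge q$. If $\varphi$ involves only hubs, then by (E2) it is nonzero on the trivial cut or on a cut in $\mathcal L$.

When $\varphi\ne0$, the conditional odds of $x_i$ in the two models differ by a factor of at least $e^{2\theta}$. Apply (10) to each pair of such configurations that differ at $i$, taking as $x$ the more likely one under $G_y$. Since $R\ge e^{-4\theta}$, summing gives
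$$\mathrm{Hel}^2(\mu_{G_y,\theta},\mu_{G',\theta})\ge\tfrac18(1-e^{-\theta})^2e^{-4\theta}q.$$

Suppose instead that all relays have the same neighborhoods. Then $G'$ is obtained by replacing $B(y)$ with a different graph $B'$ on the hubs, and (8) holds with $B'$. By (E3) and the uniqueness of $y$, the two graphs have different values on some $S\in\mathcal L$. Applying (10) to the trivial hub cut and $S$ gives $\mathrm{Hel}^2\ge\frac14(1-e^{-\theta})^2q$. Both cases give the stated bound. ∎
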